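\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\usepackage[margin=3cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{model}{Problem Formulation}
\newtheorem{claim}{Claim}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\IS}{\textnormal{IS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\codim}{\operatorname{codim}}

\title{The Cost of Unambiguous External Codes\\ and the Field Characteristic}
\author{Claude}
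\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the zero-error and vanishing-error rate regions of a multiple unicast network whose linear network code is fixed.
We show that the two regions can differ over every finite field.
If the number of users is a square $n\ge16$ and the characteristic is at least $8\sqrt n$, they can differ by a factor of at least $\sqrt n/(10\log_2 n)$.
In the other direction, we prove that in characteristic $p$ the factor never exceeds $(\log_2 4t)^{c}$, where $t$ is the total number of edges entering the terminals and $c$ depends only on $p$.
\end{abstract}

\section{Introduction}

When the intermediate nodes of a network apply a fixed linear network code, the sources and terminals see a linear interference channel over a finite field. Kschischang, Manganiello, Ravagnani and Savary~\cite{KMRS} call it a \textit{linear multiple unicast channel} (LMUC) and define its rate region through \textit{unambiguous} external codes, which need not be linear. They prove an outer bound and exhibit a transfer matrix whose region depends on the characteristic of the field.

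An unambiguous code makes no errors at all. Work on finite field interference channels such as~\cite{HC,KJ} is instead concerned with Shannon capacity, where the average error probability only has to tend to zero. Linear codes do not distinguish the two criteria, since a linear code that errs does so with probability at least $1/2$; see~\cite{KATW}. For two users, linear precoding is optimal~\cite{XZGH}. This paper asks how much rate unambiguity costs for arbitrary codes and any number of users.

For nonlinear multi-user channels the error criterion is known to matter, by a result of Dueck~\cite{Due}. The closest earlier work is that of Levi, Vilenchik, Langberg and Effros~\cite{LVLE}, who study the question for general deterministic interference channels. Its analogue for networks whose network code can be designed was posed in~\cite{LE}. For LMUCs we know of no earlier example with a loss, and of no general bound better than the factor $n$ given by time sharing among the $n$ users.

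We prove three results.
(1)~For every square $n\ge16$ and every field of characteristic at least $8\sqrt n$, there is an $n$-user LMUC with one edge per source and per terminal on which unambiguous codes lose a factor of at least $\sqrt n/(10\log_2n)$ in sum rate (Theorem~\ref{t:large}).
(2)~Some loss occurs over every finite field with four users, and with three users in odd characteristic (Theorem~\ref{t:small}).
(3)~On every LMUC of characteristic $p$ whose transfer matrix has $t$ columns, the loss is a factor of at most $(\log_24t)^{c}$ with $c=c(p)$, simultaneously for all users and for all field sizes (Theorem~\ref{t:main}).
Thus a loss polynomial in the size of the channel can occur, but only if the characteristic is unbounded.

The converses in (1) and (2) use Pl\"unnecke's inequality. Sumset estimates were brought to interference channels by Etkin and Ordentlich~\cite{EO}, and our three-user channel has the triangular shape studied over the reals in~\cite{WSV}. Result (3) rests on a mixing theorem for sums of independent random vectors, which we derive from the entropic polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao~\cite{GGMT1,GGMT2}. We also borrow the $p\times p$ array in their ``endgame'' and the recursion of channel polarization~\cite{Ari}. Over $\F_2$, Cohen and Zakharov~\cite{CZ} and Park~\cite{Park} have obtained subspace structure from moderate doubling, and a theorem deriving mixing from spreadness appears in~\cite{Ext}. The version needed here must lose only polylogarithmic factors and hold for every~$p$, so we prove it in full.

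Section~\ref{s:model} sets up the problem, and Section~\ref{s:outer} proves (1) and (2). Section~\ref{s:mix} is devoted to the mixing theorem, which is used in Section~\ref{s:char} to prove (3).

\section{Rate Regions and Problem Formulation}\label{s:model}

Let $p$ be a prime and $q=p^r$. Unless otherwise indicated, logarithms and entropies are to base $p$, and subspaces, spans and dimensions are over $\F_p$. Vectors are rows. The first definition is taken from~\cite{KMRS}.

\begin{definition}
A \textbf{$q$-LMUC} $\mL=(n,\pmb s,\pmb t,F)$ is given by a block matrix $F=(F_{i,j})_{1\le i,j\le n}$ with $F_{i,j}\in\F_q^{s_i\times t_j}$ and $s_i,t_j\ge1$. We put $t=t_1+\dots+t_n$. In $m$ channel uses, source $i$ emits $x_i\in\F_{q^m}^{s_i}\cong(\F_q^{s_i})^m$ and terminal $j$ receives $\sum_ix_iF_{i,j}$.

An \textbf{$m$-code} is a product $C=C_1\times\dots\times C_n$ of non-empty sets $C_i\subseteq\F_{q^m}^{s_i}$. Its \textbf{rate} is $(\log_{q^m}|C_i|)_i$, and its \textbf{interference sets} are $\IS_j(C)=\sum_{i\ne j}C_iF_{i,j}$. The code is \textbf{unambiguous} if, for every $j$, the sets $xF_{j,j}+\IS_j(C)$ with $x\in C_j$ are pairwise disjoint. The closure of the set of rates of unambiguous codes is denoted by $\calR(\mL)$.
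\end{definition}

By time sharing and passing to subcodes~\cite[Section 3]{KMRS}, the region $\calR(\mL)$ is convex and downward closed in $\R_{\ge0}^n$.

\begin{definition}
The \textbf{Shannon region} $\calS(\mL)$ is the closure of the set of $\alpha\in\R^n_{\ge0}$ for which there are codes of rate at least $\alpha$ with arbitrarily small error probability at every terminal, the codewords being chosen independently and uniformly. The \textbf{gap} of $\mL$ is
$$\gamma(\mL)=\inf\{\gamma\ge1\mid\calS(\mL)\subseteq\gamma\,\calR(\mL)\}.$$
\end{definition}

\begin{remark}\label{r:multi}
Random coding and Fano's inequality give the standard multi-letter formula~\cite{Ahl}: the region $\calS(\mL)$ is the closure of the set of $\alpha\in\R^n_{\ge0}$ such that, for some $m\ge1$ and some independent random variables $X_i\in\F_{q^m}^{s_i}$,
\begin{equation}\label{e:multi}
\alpha_j\le\frac{I(X_j;Y_j)}{rm}\quad\text{for all $j$,}\qquad\text{where } Y_j=\sum_iX_iF_{i,j}.
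\end{equation}
\end{remark}

\begin{model}
A user who transmits alone attains the rank of $F_{j,j}$ without errors, so $1\le\gamma(\mL)\le n$. We want to know how large $\gamma(\mL)$ can be, and how this depends on the field.
\end{model}

\begin{notation}
For random variables $X,Z$ in a finite vector space we write
$$\tau(X,Z)=H(X+Z)-H(Z)=I(X;X+Z),$$
always computed with independent copies of $X$ and $Z$. A subspace $V$ used as an argument stands for the uniform distribution on $V$. Thus $\tau(X,V)=H(X\bmod V)$ and $\tau(V,Z)=H(Z\bmod V)+\dim V-H(Z)$.
\end{notation}

For independent variables, data processing gives $H(X+Y+Z)+H(Y)\le H(X+Y)+H(Y+Z)$. It follows that
\begin{gather}
\tau(X,Y+Z)\le\tau(X,Z),\qquad\tau(X+Y,Z)\le\tau(X,Z)+\tau(Y,Z),\label{e:sub}\\
\tau(X,Z)\le\tau(X,Y)+\tau(Y,Z).\label{e:tri}
\end{gather}

\section{Outer Bounds for Unambiguous Codes}\label{s:outer}

This section gives bounds that hold on $\calR(\mL)$ and fail on $\calS(\mL)$. They all come from the following lemma.

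\begin{lemma}\label{l:plu}
Let $A,B,B_1,\dots,B_h$ be non-empty finite subsets of an abelian group. If $B\subseteq B_1+\dots+B_h$ and $|A+B|=|A||B|$, then $|B|\le\prod_{i=1}^h(|A+B_i|/|A|)$.
\end{lemma}

\begin{proof}
Pl\"unnecke's inequality for different summands, due to Ruzsa~\cite{Ruz}, states that some non-empty $A'\subseteq A$ satisfies $|A'+B_1+\dots+B_h|\le|A'|\prod_i(|A+B_i|/|A|)$. The left side is at least $|A'+B|=|A'||B|$.
\end{proof}

The next channel exploits the fact that a sum of $n$ independent bits has a range of size about $n$, but fluctuations of size about $\sqrt n$.

\begin{theorem}\label{t:large}
Let $b\ge4$ be an integer, $n=b^2$ and $p\ge8b$. Let $\mL$ be the $q$-LMUC with $s_i=t_i=1$, $F_{j,j}=4b$, and $F_{i,j}=1$ for $i\ne j$. Then $\sum_j\alpha_j\le4b$ for all $\alpha\in\calR(\mL)$, whereas $\calS(\mL)$ contains the point with all coordinates equal to $1/(5\log_2b)$. In particular,
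$$\gamma(\mL)\ge\frac{\sqrt n}{10\log_2n}.$$
\end{theorem}

\begin{proof}
Let $C$ be an unambiguous $m$-code. Put $A_0=\{0\}$ and $A_j=C_1+\dots+C_j$. The set $B=\{4bx\mid x\in C_j\}$ has size $|C_j|$ and lies in the sum of $4b$ copies of $C_j$. Since $\IS_j(C)$ contains a translate of $A_{j-1}$, we have $|A_{j-1}+B|=|A_{j-1}||B|$. Lemma~\ref{l:plu} gives $|C_j|\le(|A_j|/|A_{j-1}|)^{4b}$. Hence $\prod_j|C_j|\le q^{4bm}$, which is the first assertion.

For the second, we measure information in bits. Let $X_1,\dots,X_n$ be independent and uniform on $\{0,1\}$. By Chebyshev's inequality, with probability at least $15/16$ the integer $\sum_{i\ne j}X_i$ differs from its mean by less than $2b$. Since $p\ge8b$, in that event $Y_j$ determines $X_j$. Fano's inequality gives $I(X_j;Y_j)\ge1-h_2(1/16)>3/5$, where $h_2$ is the binary entropy function. Moreover, $Y_j\in\F_p$ takes at most $b^2+4b\le b^{5/2}$ values.

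Take $N$ independent repetitions, put $m=\lceil3N\log_qb\rceil$, and let $\varphi:\F_p^N\to\F_{q^m}$ be a uniformly random $\F_p$-linear map. The probability that another possible value of $Y_j^N$ has the same image as $Y_j^N$ is at most $b^{-N/2}$. So we can fix $\varphi$ with $H(Y_j^N\mid\varphi(Y_j^N))=o(N)$ for all $j$. If source $i$ emits $\varphi(X_i^N)$, then terminal $j$ receives $\varphi(Y_j^N)$, and
$$I(\varphi(X_j^N);\varphi(Y_j^N))=I(X_j^N;\varphi(Y_j^N))\ge3N/5-o(N).$$
Divide by $m\log_2q=3N\log_2b+O(1)$ and apply Remark~\ref{r:multi}.
\end{proof}

A strict loss needs neither many users nor a large characteristic.

\begin{theorem}\label{t:small}
Consider the $q$-LMUCs $\mL'=(3,(1,1,1),(1,1,1),F')$, for $q$ odd, and $\mL''=(4,(1,2,1,1),(1,1,1,1),F'')$, for any $q$, where
$$F'=\begin{pmatrix}1&1&1\\0&2&1\\0&0&1\end{pmatrix},\qquad
F''=\begin{pmatrix}1&1&1&1\\0&1&1&0\\0&1&0&1\\0&0&1&0\\0&0&0&1\end{pmatrix}.$$
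The inequality $2\alpha_1+\alpha_2+2\alpha_3\le2$ holds on $\calR(\mL')$ but not on $\calS(\mL')$. The inequality $2\alpha_1+\alpha_2+\alpha_3+\alpha_4\le2$ holds on $\calR(\mL'')$ but not on $\calS(\mL'')$.
\end{theorem}

\begin{proof}
Let $C$ be an unambiguous $m$-code. For $\mL'$, Lemma~\ref{l:plu} at terminal 2 gives $|C_1|^2|C_2|\le|C_1+C_2|^2$, and terminal 3 gives $|C_3||C_1+C_2|\le q^m$. For $\mL''$, let $B_1,B_2$ be the two coordinate projections of $C_2$. Lemma~\ref{l:plu} with $B=C_2F''_{2,2}$ gives $|C_1|^2|C_2|\le|C_1+B_1||C_1+B_2|$. Terminals 3 and 4 give $|C_3||C_1+B_1|\le q^m$ and $|C_4||C_1+B_2|\le q^m$. This proves both outer bounds.

Now let $\xi$ equal $1$ with probability $\lambda$ and $0$ otherwise. For a fixed $x$ and a fixed distribution of $X_1$, expanding the entropy as $\lambda\to0$ gives
$$\tau(\xi x,X_1)=\theta(x)\,\lambda\log(1/\lambda)+O(\lambda),\qquad\theta(x)=\Pr(X_1+x\notin\operatorname{supp}X_1).$$
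We evaluate the right side of~\eqref{e:multi} with $X_3$ (and $X_4$) uniform.

For $\mL'$, take $m=1$ and $X_2=\xi$, and let $X_1$ take the values $0,1$ with probabilities $3/4,1/4$. Then
$$r(2\alpha_1+\alpha_2+2\alpha_3-2)=\tau(2\xi,X_1)-2\tau(\xi,X_1).$$
This is positive for small $\lambda$, because $\theta(2)\ge3/4$ and $\theta(1)=1/4$.

For $\mL''$, take $m=2$ and a basis $u,v$ of $\F_{q^2}$ over $\F_q$. Let $X_2=(\xi u,\xi v)$, and let $X_1$ take the values $0,u,v$ with probabilities $4/5,1/10,1/10$. Then
$$2r(2\alpha_1+\alpha_2+\alpha_3+\alpha_4-2)=\tau(\xi(u+v),X_1)-\tau(\xi u,X_1)-\tau(\xi v,X_1).$$
This is positive for small $\lambda$, because $\theta(u+v)\ge4/5$ and $\theta(u),\theta(v)\le1/5$.
\end{proof}

\section{A Mixing Theorem for the Interference}\label{s:mix}

In this section we show that a sum of independent signals is almost uniform if their total entropy is large in every quotient. Throughout, $G$ is an $\F_p$-space of finite dimension $g>0$. For $0<\varepsilon\le1$ we put $\Lambda(\varepsilon)=\lceil\log_2(4/\varepsilon)\rceil$. As $\Lambda(\varepsilon)\ge2$, constant factors can be absorbed into its powers.

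\begin{definition}
A \textbf{signal} is a $G$-valued random variable together with a finitely valued random variable, its \textbf{side information}. Copies and independence refer to the pair, and a sum of signals carries the side information of all its terms. All entropies and mutual informations of signals are conditional on the side information. We put $\Delta(X)=g-H(X)$. A signal $X$ is \textbf{$\mu$-spread} if $H(X\bmod U)\ge\mu\codim U$ for all subspaces $U\subseteq G$.
\end{definition}

By averaging, \eqref{e:sub} and~\eqref{e:tri} hold for signals. Our goal is the following result, which is proved at the end of the section.

\begin{theorem}\label{t:mix}
For every prime $p$ there is a constant $c>0$ with the following property. Let $0<\varepsilon\le1/n$ and $K\ge\Lambda(\varepsilon)^c$. If $X_1,\dots,X_n$ are independent signals with
$$\sum_{i=1}^nH(X_i\bmod U)\ge K\codim U\quad\text{for all subspaces }U\subseteq G,$$
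then $\Delta(X_1+\dots+X_n)\le\varepsilon g$.
\end{theorem}

We start by describing the signals that can be built from copies of a given one.

\begin{definition}
Let $Z_1,\dots,Z_M$ be independent copies of a signal $Z$, and write $b\cdot Z=\sum_ib_iZ_i$ for $b\in\F_p^M$. For a subspace $A\subseteq\F_p^M$ and $b\notin A$, let $Z_{b|A}$ be the signal $b\cdot Z$ whose side information consists of $(a\cdot Z)_{a\in A}$ and that of all the $Z_i$. We say that it is \textbf{derived from $M$ copies} of~$Z$.
\end{definition}

\begin{lemma}\label{l:der}
Let $X$ be a signal and $Y=Z_{b|A}$. Choose $w\in A^\perp$ with $\sum_iw_ib_i=1$. Then
$$\tau(Y,X)\le\sum_{i=1}^M\tau(b_iZ,X),\qquad\tau(X,Y)\le\sum_{i=1}^M\tau(w_iX,Z).$$
\end{lemma}

\begin{proof}
Conditioning does not increase entropy, so $\tau(Y,X)\le\tau(b\cdot Z,X)$, and~\eqref{e:sub} gives the first bound. The variables $Z_i+w_iX$ determine $X+b\cdot Z$ and $(a\cdot Z)_{a\in A}$, and they are independent given $X$ and the side information of $X$ and the $Z_i$. Hence $\tau(X,Y)\le\sum_iI(X;Z_i+w_iX)$.
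\end{proof}

We will find a derived signal that is close to uniform on a subspace. The error has to be small relative to $H$ in one application and relative to $\Delta$ in another. The next definition lets us treat both at once.

\begin{definition}
A \textbf{profile} $\rho$ assigns a number to every subspace of every $\F_p^M$ so that:
\begin{enumerate}[label=(\Alph*)]\setlength\itemsep{0em}
\item $\rho$ is monotone and submodular, $\rho(0)=0$, and $\rho(A)\le g$ if $\dim A=1$;
\item $\rho$ is invariant under permutations of the coordinates;
\item $\rho(A\oplus A')=\rho(A)+\rho(A')$ for $A\subseteq\F_p^M$ and $A'\subseteq\F_p^{M'}$.
\end{enumerate}
We write $\rho(b\mid A)=\rho(A+\gen b)-\rho(A)$, which is non-increasing in $A$, and $f_\rho(k)=\rho(\gen{\one})$ for the all-ones vector $\one\in\F_p^k$. A \textbf{$\delta$-square} of \textbf{length} $M$ and \textbf{value} $\nu$ is a pair $A\subset B\subseteq\F_p^M$ with $\dim B/A=2$ such that $\rho(b\mid A)=\nu$ for all $b\in B\setminus A$, and $\rho(B)-\rho(A)\ge(2-\delta)\nu$.
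\end{definition}

\begin{example}\label{ex:prof}
A signal $Z$ defines the two profiles
$$h(A)=H\big((a\cdot Z)_{a\in A}\big),\qquad h^*(A)=g\dim A+h(A^\perp)-h(\F_p^M).$$
For $h^*$, property (A) holds because $0\le h(b\mid A)\le g$ and because $\perp$ exchanges sums and intersections. We have $f_h(1)=H(Z)$ and $f_{h^*}(1)=\Delta(Z)$.
\end{example}

\begin{example}\label{ex:minor}
If $\rho$ is a profile, $A\subseteq\F_p^M$ and $b\notin A$, then
$$\rho_{b|A}(E)=\rho(A\otimes\F_p^{M'}+b\otimes E)-M'\rho(A),\qquad E\subseteq\F_p^{M'},$$
is a profile. The map $E\mapsto A\otimes\F_p^{M'}+b\otimes E$ preserves sums, intersections and relative dimensions. It therefore takes a $\delta$-square of $\rho_{b|A}$ of length $M'$ to a $\delta$-square of $\rho$ of length $MM'$ and the same value.
\end{example}

\begin{lemma}\label{l:square}
Let $\rho$ be a profile and $f=f_\rho$. Suppose that $f(1)\ge\varepsilon g$, and put $\Lambda=\Lambda(\varepsilon)$.
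\begin{enumerate}[label=(\roman*)]\setlength\itemsep{0em}
\item There is $k\ge1$ with $f(k)\ge kf(1)/2$ and $2f(k)-f(2k)\ge f(k)/\Lambda$.
\item For $0<\delta\le1$, there is a $\delta$-square of some length $M$ with value at least $\Lambda^{-c}Mf(1)$, where $c$ depends only on $p$ and $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the second inequality of (i) fails for $k=1,2,\dots,2^{l-1}$, where $l\le\Lambda$, then
$$f(2^l)\ge2^l\Big(1-\frac1{2\Lambda}\Big)^lf(1)\ge2^lf(1)/2.$$
For $l=\Lambda$ this contradicts $f\le g$. So the first power of two that satisfies the second inequality proves (i).

For (ii), let $\sigma$ be any profile. View $\F_p^p$ as the space of functions of $u\in\F_p$, and let $P_a$ be the space of polynomials of degree less than $a$. The \textit{children} of $\sigma$ are the $p$ profiles $\sigma_a=\sigma_{u^a|P_a}$, $0\le a<p$. By telescoping, $\sum_af_{\sigma_a}(1)=pf_\sigma(1)$. View $\F_p^p\otimes\F_p^p$ as the space of functions of $(u,v)\in\F_p^2$, and define
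$$\kappa(\sigma)=pf_\sigma(1)-f_\sigma(p),\qquad\nu(\sigma)=\sigma(u\mid\gen\one),\qquad D(\sigma)=\nu(\sigma)-\sigma(u\mid\gen{\one,v})\ge0.$$
The group $\mathrm{GL}_2(\F_p)$ permutes the coordinates and is transitive on the non-zero linear forms in $u,v$. So if $D(\sigma)\le\delta\nu(\sigma)$, then $\gen\one\subset\gen{\one,u,v}$ is a $\delta$-square of $\sigma$ of value $\nu(\sigma)$. We use the following estimates, whose proof is postponed.

\begin{claim}\label{c:kappa}
We have $2f_\sigma(1)-f_\sigma(2)\le\kappa(\sigma)\le p\,\nu(\sigma)$ and $\sum_a\kappa(\sigma_a)\ge p\,\kappa(\sigma)+D(\sigma)$.
\end{claim}

Take $k$ from (i), and form the tree of descendants of the profile $\rho_{\one|0}$, where $\one\in\F_p^k$. Let $\kappa_d$ and $D_d$ be the sums of $\kappa$ and $D$ over the $p^d$ profiles at depth $d$. Then
$$\kappa_0\ge f(k)/\Lambda>0,\qquad\kappa_{d+1}\ge p\kappa_d+D_d,\qquad\kappa_d\le p^{d+1}f(k)\le p^{d+1}\Lambda\kappa_0.$$
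Put $\eta=\delta/(2p)$. If $D_i>\eta\kappa_i$ for all $i<d$, these inequalities give $(1+\eta/p)^d\le p\Lambda$. Hence there is a depth $d$ with $D_d\le\eta\kappa_d$ and $p^d\le\Lambda^{c'}$, where $c'=c'(p,\delta)$.

Since $2\eta\kappa_d-D_d\ge\eta p^d\kappa_0$, some $\sigma$ at this depth has $2\eta\kappa(\sigma)-D(\sigma)\ge\eta\kappa_0$. It follows that $D(\sigma)\le2\eta\kappa(\sigma)\le\delta\nu(\sigma)$ and
$$\nu(\sigma)\ge\frac{\kappa(\sigma)}p\ge\frac{\kappa_0}{2p}\ge\frac{kf(1)}{4p\Lambda}.$$
By Example~\ref{ex:minor}, $\rho$ has a $\delta$-square of value $\nu(\sigma)$ and length $M=kp^{d+2}$. This gives (ii).

We now prove Claim~\ref{c:kappa}. For disjoint coordinate sets $J,L$ of sizes $j,l$ with indicator vectors $\one_J,\one_L$, put
$$\psi(j,l)=f_\sigma(j)+f_\sigma(l)-f_\sigma(j+l)=\sigma(\one_J\mid\gen{\one_J+\one_L})\ge0.$$
For $J'\subset J$, enlarging the last space to $\gen{\one_{J'}+\one_L,\one_{J\setminus J'}}$ and using (C) shows that $\psi(j,l)\ge\psi(|J'|,l)$. By symmetry, $\psi$ is non-decreasing in both arguments. As $\kappa(\sigma)=\sum_{j=1}^{p-1}\psi(j,1)$, we get $\psi(1,1)\le\kappa(\sigma)\le p\,\psi(p,p)$. If $\chi_a$ denotes the indicator of the line $u=a$ in $\F_p^2$, then
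$$\nu(\sigma)\ge\sigma(u\mid\gen{\chi_0+\chi_1,\chi_2,\dots,\chi_{p-1}})=\psi(p,p).$$
This proves the first assertion. Next,
$$f_{\sigma_a}(p)=\sigma(u^a\otimes\one\mid P_a\otimes\F_p^p)\le\sigma(u^a\otimes\one\mid P_a\otimes\one).$$
The right sides add up to $\sigma(\F_p^p\otimes\one)=pf_\sigma(p)$. For $a=1$ the two sides differ by at least $D(\sigma)$, because $P_1\otimes\F_p^p\supseteq\gen{\one,v}$. Therefore $\sum_a\kappa(\sigma_a)\ge p^2f_\sigma(1)-pf_\sigma(p)+D(\sigma)$, which is the second assertion.
\end{proof}

We turn squares into subspaces by means of two published results. For random variables in $G$, let $d[X;Y]=H(X'-Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies of $X,Y$.

\begin{theorem}[see {\cite[Lemma A.2]{GGMT1}} and {\cite[Theorem 1.3]{GGMT2}}]\label{t:pfr}
Let $X,Y$ be random variables in $G$, possibly dependent.
\begin{enumerate}[label=(\roman*)]\setlength\itemsep{0em}
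\item The average of $d[(X\mid X+Y=z);(Y\mid X+Y=z)]$, with $z$ distributed as $X+Y$, is at most $3I(X;Y)+2H(X+Y)-H(X)-H(Y)$.
\item There is a subspace $V$ with $d[X;V]\le c_0\,d[X;Y]$, where $c_0\ge1$ depends only on $p$.
\end{enumerate}
\end{theorem}

For a signal $Y$, let $Y_\omega$ be its distribution given the value $\omega$ of its side information.

\begin{lemma}\label{l:near}
Let $\phi$ be either $H$ or $\Delta$, let $0<\delta\le1$, and let $Z$ be a signal with $\phi(Z)\ge\varepsilon g$. There are a signal $Y$, derived from some number $M$ of copies of $Z$, and subspaces $V_\omega$ such that
$$\phi(Y)\ge\Lambda(\varepsilon)^{-c}M\phi(Z),\qquad\E_\omega\big[\tau(Y_\omega,V_\omega)+\tau(V_\omega,Y_\omega)\big]\le\delta\phi(Y),$$
where $c$ depends only on $p$ and $\delta$. In particular, $|H(Y)-\E_\omega\dim V_\omega|\le\delta\phi(Y)$.
\end{lemma}

\begin{proof}
Put $\delta'=\delta/(12c_0)$. Apply Lemma~\ref{l:square}(ii) to $h$ if $\phi=H$, and to $h^*$ if $\phi=\Delta$, obtaining a $\delta'$-square $A\subset B$ of length $M$ and value $\nu$. Let $(A_0,B_0)$ be $(A,B)$ in the first case and $(B^\perp,A^\perp)$ in the second. Choose $b,b'$ with $B_0=A_0+\gen{b,b'}$.

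In both cases $h$ is constant on the subspaces strictly between $A_0$ and $B_0$, and
$$h(A_0+\gen b)+h(A_0+\gen{b'})-h(A_0)-h(B_0)\le\delta'\nu.$$
Thus, conditionally on $(a\cdot Z)_{a\in A_0}$, the signals $b\cdot Z$, $b'\cdot Z$ and $(b+b')\cdot Z$ have equal entropies, and the first two have mutual information at most $\delta'\nu$.

Let $Y=Z_{b|A_0+\gen{b+b'}}$. Then $H(Y)\ge(1-\delta')\nu$ in the first case and $\Delta(Y)=\nu$ in the second, so $\phi(Y)\ge\nu/2$. Apply Theorem~\ref{t:pfr}(i) to $b\cdot Z$ and $b'\cdot Z$ for each value of the conditioning, apply (ii) to each resulting pair, and average. This gives subspaces with $\E_\omega d[Y_\omega;V_\omega]\le3c_0\delta'\nu\le\delta\phi(Y)/2$. Finally, the non-negative numbers $\tau(Y_\omega,V_\omega)$ and $\tau(V_\omega,Y_\omega)$ have sum $2d[Y_\omega;V_\omega]$ and difference $H(Y_\omega)-\dim V_\omega$.
\end{proof}

The next result says that adding a spread signal removes a definite fraction of the missing entropy.

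\begin{proposition}\label{p:grow}
Let $0<\varepsilon\le\mu\le1$. If $X$ is $\mu$-spread and $\Delta(Z)\ge\varepsilon g$, then
$$\tau(X,Z)\ge\Lambda(\varepsilon)^{-c}\mu\,\Delta(Z),$$
where $c$ depends only on $p$.
\end{proposition}

\begin{proof}
Write $\Lambda=\Lambda(\varepsilon)$, and let $X^{(k)}$ be the sum of $k$ independent copies of $X$. The constants $c_i$ below depend only on $p$. We first deduce the proposition from two claims.

\begin{claim}\label{c:one}
For some $k\le\Lambda^{c_1}/\mu$, the signal $X^{(k)}$ is $1/(4p)$-spread.
\end{claim}

\begin{claim}\label{c:two}
There are $\varepsilon'>0$ with $\Lambda(\varepsilon')\le2^p\Lambda$ and a signal $Z'$ with $\Delta(Z')\ge\varepsilon'g$ such that
$$\frac{\tau(aX,Z')}{\Delta(Z')}\le\Lambda^{c_2}\,\frac{\tau(X,Z)}{\Delta(Z)}\quad\text{for all }a\in\F_p.$$
\end{claim}

Apply Lemma~\ref{l:near} to $Z'$ with $\phi=\Delta$ and $\delta=1/(16p)$. It gives $Y$ with $\Delta(Y)\ge\Lambda^{-c_3}M\Delta(Z')$. By Claim~\ref{c:one} and~\eqref{e:tri},
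$$\frac{\codim V_\omega}{4p}\le\tau(X^{(k)},V_\omega)\le\tau(X^{(k)},Y_\omega)+\tau(Y_\omega,V_\omega).$$
Averaging gives $(1-\delta)\Delta(Y)/(4p)\le\tau(X^{(k)},Y)+\delta\Delta(Y)$. Together with Lemma~\ref{l:der} and~\eqref{e:sub}, this yields
$$\frac{\Lambda^{-c_3}M\Delta(Z')}{8p}\le\frac{\Delta(Y)}{8p}\le\tau(X^{(k)},Y)\le Mk\max_{a\in\F_p}\tau(aX,Z').$$
The proposition now follows from Claim~\ref{c:two} and the bound on $k$.

To prove Claim~\ref{c:one}, let $c_4$ be the constant of Lemma~\ref{l:near} for $\delta=1/4$, and put $k=\lceil16\Lambda^{c_4}/\mu\rceil$. The image of $X$ in any quotient of $G$ is again $\mu$-spread, so it suffices to show that $H(X^{(k)})\ge g/(4p)$. Let $T$ be the sum of independent copies of the $p-1$ signals $aX^{(k)}$, $a\ne0$. By~\eqref{e:sub}, the increments of $l\mapsto H(X^{(l)})$ are non-increasing, and
\begin{equation}\label{e:inc}
\tau(aX,T)\le H(X^{(k+1)})-H(X^{(k)})\le g/k\quad\text{for all }a\in\F_p.
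\end{equation}
The same argument gives the same bound in every quotient of $G$.

Choose a subspace $W$ minimizing $H(T\bmod W)+\frac12\dim W$, and denote images in $G/W$ by bars. Comparing $W$ with $0$, and with the subspaces containing $W$, we find
$$H(T)\ge\tfrac12\dim W,\qquad\tau(V,\bar T)\ge\tfrac12\dim V\quad\text{for all }V\subseteq G/W.$$
If $W\ne G$, apply Lemma~\ref{l:near} to $\bar X$ in $G/W$ with $\phi=H$ and $\delta=1/4$. By~\eqref{e:tri}, Lemma~\ref{l:der} and~\eqref{e:inc}, the resulting signal $Y$ satisfies
$$\tfrac38H(Y)\le\tfrac12\E_\omega\dim V_\omega\le\E_\omega\tau(V_\omega,Y_\omega)+\tau(Y,\bar T)\le\tfrac14H(Y)+Mg/k.$$
Since $H(Y)\ge\Lambda^{-c_4}M\mu\codim W$, the choice of $k$ forces $\codim W\le g/2$. In every case, therefore, $(p-1)H(X^{(k)})\ge H(T)\ge g/4$.

To prove Claim~\ref{c:two}, put $\beta_J(Z)=\max_{a\in J}\tau(aX,Z)/\Delta(Z)$ for $J\subseteq\F_p$. Let $Z^{[l]}$ be the signal $Z_1$ conditioned on all differences of $l$ independent copies $Z_1,\dots,Z_l$ of $Z$. Then $\Delta(Z^{[l]})=f_{h^*}(l)$, and Lemma~\ref{l:der} with $w=\one$ gives $\tau(aX,Z^{[l]})\le l\,\tau(aX,Z)$. Let $Y,Y'$ be independent copies of $Z^{[l]}$. Conditioning $Y$ further on the signal $Y-Y'$ produces $Z^{[2l]}$. By the chain rule and Lemma~\ref{l:square}(i), we can choose $l$ so that
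$$\Delta(Y-Y')=2f_{h^*}(l)-f_{h^*}(2l)\ge\frac{l\,\Delta(Z)}{2\Lambda}.$$
Moreover,
$$\tau((a-a')X,Y-Y')\le I(X;aX+Y,a'X+Y')\le l\,\tau(aX,Z)+l\,\tau(a'X,Z).$$
Hence $\beta_{J-J}(Y-Y')\le4\Lambda\beta_J(Z)$. In passing from $Z$ to $Y-Y'$ we replace $\varepsilon$ by $\varepsilon/(2\Lambda)$, which at most doubles $\Lambda$. Starting from $J=\{0,1\}$, we reach $J=\F_p$ after at most $p$ such steps. The signal obtained is the required $Z'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mix}]
Let $c$ be one more than the constant of Proposition~\ref{p:grow}. Let $X$ be the signal $X_i$ for a uniformly random index $i$, which is included in the side information. Then $X$ is $\mu$-spread for $\mu=K/n$. We have $\mu\ge\varepsilon$, and taking $U=0$ shows that $\mu\le1$.

For $\theta\in[0,1]$, let $J$ contain each index independently with probability $\theta$. Let $Z_\theta=\sum_{i\in J}X_i$, with $J$ included in the side information, and put $\Phi(\theta)=\Delta(Z_\theta)$. Differentiating this polynomial and using~\eqref{e:sub}, we get
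$$-\Phi'(\theta)=\sum_{i=1}^n\E_J\,\tau\Big(X_i,\sum_{l\in J\setminus\{i\}}X_l\Big)\ge\sum_{i=1}^n\tau(X_i,Z_\theta)=n\,\tau(X,Z_\theta)\ge0.$$
Suppose that $\Phi(1)>\varepsilon g$. Then Proposition~\ref{p:grow} applies for every $\theta$ and gives $-\Phi'\ge\Lambda(\varepsilon)\Phi$. Hence $\Phi(1)\le e^{-\Lambda(\varepsilon)}g\le\varepsilon g$, a contradiction.
\end{proof}

\section{The Gap in Fixed Characteristic}\label{s:char}

We now construct unambiguous codes from arbitrary input distributions. The first step concerns terminals that can afford to decode all incoming signals modulo a subspace. It combines linear hashing, as in linear Slepian--Wolf coding~\cite{Csi}, with random spreading, as in~\cite{XZGH}. Using hashes of geometrically increasing lengths allows each source to discard its bad words without reference to the other sources.

\begin{proposition}\label{p:hash}
Let $\mL$ be a $q$-LMUC and let $X_i\in V_i=\F_{q^m}^{s_i}$ be random variables. Let $W_j\subseteq\F_{q^m}^{t_j}$ be $\F_p$-subspaces with quotients $E_j$, and let $\pi_{i,j}:V_i\to E_j$ be induced by $F_{i,j}$. For a subspace $U\subseteq E_j$ put $H_{i,j}(U)=H(\pi_{i,j}X_i\mid\pi_{i,j}X_i\bmod U)$. Suppose that $K$ is a positive integer with
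\begin{equation}\label{e:mac}
\sum_{i=1}^nH_{i,j}(U)\le K\dim U\quad\text{for all $j$ and all subspaces }U\subseteq E_j.
\end{equation}
Then, with $\ell=\lceil\log_2n\rceil$,
$$\frac1{(2K+5)(\ell+1)}\left(\frac{H(\pi_{j,j}X_j)}{rm}\right)_{1\le j\le n}\in\calR(\mL).$$
\end{proposition}

\begin{proof}
For a word $z$ of length $N$ with entries in an $\F_p$-space, let $\gen z$ be the span of its entries. Right multiplication of words by a matrix $P\in\F_p^{N\times h}$ commutes with the entrywise action of $F_{i,j}$ and $\pi_{i,j}$. If $P$ is uniformly random, then $zP$ is uniform on $\gen z^h$.

Fix $0<\delta\le1/(4n)$. Let $N$ be a large multiple of $2^\ell$, and put $N'=(2K+5)N$ and $h_l=2^{l-\ell}N$ for $0\le l\le\ell$. The code is built from the objects in the next two claims, which we prove afterwards.

\begin{claim}\label{c:hash}
There are matrices $P_{i,l}\in\F_p^{N\times h_l}$ for $l<\ell$, and sets $D_i\subseteq V_i^N$ of size at least $\frac12p^{N(H(\pi_{i,i}X_i)-\delta)}$ on which $\pi_{i,i}$ is injective, with the following property. For all $i,j$ and $x,x'\in D_i$, the word $z=\pi_{i,j}(x-x')$ satisfies
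\begin{equation}\label{e:hash}
\sum_{l<\ell}h_l\big(\dim\gen z-\dim\gen{zP_{i,l}}\big)\le N\big(H_{i,j}(\gen z)+1/n\big).
\end{equation}
\end{claim}

\begin{claim}\label{c:spread}
There are matrices $R_{i,l}\in\F_p^{h_l\times N'}$ for $l\le\ell$ with the following property. If $y_1,\dots,y_n$ are words of length $h_l$ over a quotient of some $E_j$, and $\sum_iy_iR_{i,l}=0$, then
$$(N'-N)\dim\sum_i\gen{y_i}\le h_l\sum_i\dim\gen{y_i}.$$
\end{claim}

Let $P_{i,\ell}$ be the identity. Source $i$ encodes $x\in D_i$ as $(xP_{i,l}R_{i,l})_{0\le l\le\ell}$, which takes $m(\ell+1)N'$ channel uses. Suppose that two message tuples $(x_i)$ and $(x_i')$ give the same output at terminal~$j$. Put $z_i=\pi_{i,j}(x_i-x_i')$, so that $\sum_iz_iP_{i,l}R_{i,l}=0$ for every $l$. Define
$$U_{-1}=0,\qquad U_l=U_{l-1}+\sum_i\gen{z_iP_{i,l}},\qquad U=U_\ell=\sum_i\gen{z_i}.$$
Apply Claim~\ref{c:spread} to $y_i=z_iP_{i,l}\bmod U_{l-1}$. Here $\sum_i\gen{y_i}=U_l/U_{l-1}$. For $l=0$ we have $\dim\gen{y_i}\le\dim U$. For $l\ge1$ we have $\dim\gen{y_i}\le\dim\gen{z_i}-\dim\gen{z_iP_{i,l-1}}$, because $\gen{z_iP_{i,l-1}}\subseteq\gen{z_i}\cap U_{l-1}$. Summing over $l$ and using $h_l=2h_{l-1}$, we obtain
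\begin{align*}
(2K+4)N\dim U&\le nh_0\dim U+2\sum_i\sum_{l<\ell}h_l\big(\dim\gen{z_i}-\dim\gen{z_iP_{i,l}}\big)\\
&\le N\dim U+2N(K\dim U+1).
\end{align*}
The last step uses $nh_0\le N$, \eqref{e:hash}, the inequality $H_{i,j}(\gen{z_i})\le H_{i,j}(U)$, and~\eqref{e:mac}. Hence $3\dim U\le2$, so $U=0$. In particular $z_j=0$, and therefore $x_j=x_j'$. The encoders are thus injective and the code is unambiguous. Letting $N\to\infty$ and then $\delta\to0$ gives the stated rate.

For Claim~\ref{c:hash}, fix $i$ and give $V_i^N$ the distribution of $N$ independent copies of $X_i$. Call $x$ \textit{typical} if, for all $j$ and $U\subseteq E_j$, the probability of the word $\pi_{i,j}x\bmod U$ is within a factor $p^{\delta N}$ of $p^{-NH(\pi_{i,j}X_i\bmod U)}$. By the law of large numbers, the typical words have probability tending to~$1$. Fix a typical $x$, an index $j$ and a subspace $U$. Comparing probabilities shows that, as $x'$ ranges over the typical words, $z=\pi_{i,j}(x-x')$ takes at most $p^{N(H_{i,j}(U)+2\delta)}$ values with $\gen z=U$.

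Choose the $P_{i,l}$ independently and uniformly. Given subspaces $A_l\subseteq U$, each such $z$ satisfies $\gen{zP_{i,l}}\subseteq A_l$ for all $l<\ell$ with probability $p^{-\sum_lh_l\dim(U/A_l)}$. The number of choices of $j$, $U$ and $(A_l)$ does not depend on $N$. So the probability that some typical $x'$ violates~\eqref{e:hash} is $O(p^{-N/(2n)})$, uniformly in $x$. We can therefore fix the matrices so that the typical words $x$ with no violation have total probability at least $1/2$. By typicality, $\pi_{i,i}$ takes at least $\frac12p^{N(H(\pi_{i,i}X_i)-\delta)}$ values on these words. Let $D_i$ contain one word for each value.

For Claim~\ref{c:spread}, choose the $R_{i,l}$ independently and uniformly. Fix $l$, the quotient, and spans $A_i=\gen{y_i}$ that violate the inequality, so that $A=\sum_iA_i\ne0$. At most $p^{h_l\sum_i\dim A_i}$ tuples $(y_i)$ have these spans, and for each of them $\sum_iy_iR_{i,l}$ is uniform on $A^{N'}$. The probability that one of these sums vanishes is at most $p^{-N\dim A}\le p^{-N}$. The number of cases again does not depend on $N$, so a union bound completes the proof.
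\end{proof}

Theorem~\ref{t:mix} lets us meet condition~\eqref{e:mac} while keeping almost all of the useful information. This gives the general bound on the gap.

\begin{theorem}\label{t:main}
For every prime $p$ there is a constant $c$ such that, for every power $q$ of $p$ and every $q$-LMUC $\mL$ whose transfer matrix has $t$ columns,
$$\calS(\mL)\subseteq(\log_24t)^c\,\calR(\mL).$$
\end{theorem}

\begin{proof}
Since $\calR(\mL)$ is closed, it suffices to consider a point $\alpha$ satisfying~\eqref{e:multi} for some $m$ and some independent $X_1,\dots,X_n$. Put $\varepsilon=t^{-2}\le1/n$, and let $K$ be the least integer allowed by Theorem~\ref{t:mix} for this $\varepsilon$.

Fix $j$, and write $Z_i=X_iF_{i,j}$ and $Z=\sum_{i\ne j}Z_i$. Let $W=W_j$ be a subspace of $\F_{q^m}^{t_j}$ minimizing
$$\sum_{i\ne j}H(Z_i\bmod W)+K\dim W.$$
Comparing $W$ with the subspaces that contain it gives $\sum_{i\ne j}H_{i,j}(U)\le K\dim U$ for all $U\subseteq E_j$. As $H_{j,j}(U)\le\dim U$, condition~\eqref{e:mac} holds with $K+1$ in place of $K$.

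Comparing $W$ with its own subspaces $U$ gives
\begin{equation}\label{e:inside}
\sum_{i\ne j}H(Z_i\bmod U\mid Z_i\bmod W)\ge K\dim(W/U).
\end{equation}
Fix a linear projection onto $W$, and regard the projection of $Z_i$ as a signal in $W$ with side information $Z_i\bmod W$. If $W\ne0$, then~\eqref{e:inside} is the hypothesis of Theorem~\ref{t:mix} for these $n-1$ signals. Hence
$$H(Z\mid Z\bmod W)\ge H\big(Z\mid(Z_i\bmod W)_{i\ne j}\big)\ge(1-\varepsilon)\dim W,$$
and this is trivially true if $W=0$. On the other hand,
$$H(Z_j+Z)\le H(Z_j\bmod W)+H(Z\bmod W)+\dim W.$$
Since $\dim W\le rmt$ and $t\ge n$, we conclude that
\begin{equation}\label{e:keep}
I(X_j;Y_j)=H(Z_j+Z)-H(Z)\le H(Z_j\bmod W)+\varepsilon\dim W\le H(\pi_{j,j}X_j)+rm/n.
\end{equation}

Put $\beta_j=H(\pi_{j,j}X_j)/(rm)$ and $\Gamma=(2K+7)(\lceil\log_2n\rceil+1)$. Proposition~\ref{p:hash} gives $\beta\in\Gamma\,\calR(\mL)$. Put $\beta_j'=1/n$ if $F_{j,j}\ne0$, and $\beta_j'=0$ otherwise. Time sharing gives $\beta'\in\calR(\mL)$. We have $\alpha_j=0$ whenever $F_{j,j}=0$, so~\eqref{e:keep} shows that $\alpha\le\beta+\beta'$. Therefore $\alpha\in(\Gamma+1)\calR(\mL)$. Finally, $\Lambda(t^{-2})\le2\log_24t$, so $\Gamma+1\le(\log_24t)^c$ for a constant $c$ depending only on $p$.
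\end{proof}

\begin{example}
For $n=b^2\ge16$, the integer matrix of Theorem~\ref{t:large} defines an LMUC with $t=n$ over every finite field. Its gap is at least $\sqrt n/(10\log_2n)$ over every field of characteristic at least $8\sqrt n$. Over all fields of a fixed characteristic $p$, however large, this channel and every other channel with $t=n$ have gap at most $(\log_24n)^{c(p)}$. In particular, the constant in Theorem~\ref{t:main} cannot be made independent of $p$.
\end{example}

\section{Conclusions}

We showed that unambiguous external codes can fall short of the Shannon region over every finite field. The loss can be of order $\sqrt n/\log n$ when the characteristic grows with the number of users, and it is at most polylogarithmic in $t$ when the characteristic is fixed. We have not determined whether the gap is bounded in fixed characteristic, whether $t$ can be replaced by $n$ in Theorem~\ref{t:main}, or whether the exponent $1/2$ in Theorem~\ref{t:large} is the largest possible. The case of three users in characteristic two is also left open.

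\end{document}
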